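# Limiting shape of the error and exact order of two-step iterative methods for Hammerstein equations with Green's kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method, its two-step version and Traub's method are studied for Hammerstein equations with the Dirichlet Green's kernel of a smooth bounded domain in $\mathbb R^d$. The solution is assumed stable, and the second derivative of the nonlinearity must not vanish there. For $d\le5$ the normalized errors converge in $C^1$ from every nearby starting point. Hence the orders two, four and three are exact, and the asymptotic error constants exist. For Newton's method the limit is a multiple of a positive solution of a Lane–Emden equation. The same holds for Traub's method on an open dense set of nearby starting points. If the positive solution is unique, these iterations attain the worst-case error constants in the energy norm. For $d\ge6$, on star-shaped domains and under a Pohozaev-type condition, the error quotients in the maximum norm tend to zero instead.

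**MSC.** 65J15, 47H30, 35J61.

**Keywords.** Newton's method, Traub's method, restricted convergence region, asymptotic error constant, Lane–Emden equation.

## 1. INTRODUCTION

Let $F$ be a Fréchet differentiable operator on a Banach space, and let $x_*$ be a simple solution of

$$F(x)=0. \tag{1}$$

We consider Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n), \tag{2}$$

the two-step Newton method, which consists of every second iterate of (2), and Traub's method [15]

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n). \tag{3}$$

Argyros and George [2] analyze the two-step methods through a restricted convergence region. They locate the iterates in a smaller set and use the Lipschitz constant of $F'$ on that set only. This raises the question of how far the idea can go. For a given equation, where do the iterates really lie, and which constant really governs their errors?

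Lipschitz theory gives upper bounds that are sharp over a class of equations [7], but it does not determine the error for an individual equation. In $\mathbb R^m$, Newton's method has exact order two if $F''(x_*)(v,v)\ne0$ for all $v\neq0$ [12, §10.2]. That argument uses compactness of the unit sphere. It also does not give a limit of the error quotients, the strongest notion of order surveyed in [3]. The direction of the error need not settle either: for $z^2-1=0$ in $\mathbb C$, its argument essentially doubles at each Newton step.

We answer the question for a class containing the integral equation of [2, Example 11], namely

$$F(x)=x-g-Gf(\cdot,x),\qquad x\in C(\overline D), \tag{4}$$

where $G$ is the Dirichlet Green's operator of $-\Delta$ on $D\subset\mathbb R^d$. We assume that the data are smooth, that $A=-\Delta-f_u(\cdot,x_*)$ is positive definite, and that $w=f_{uu}(\cdot,x_*)>0$. The answer involves the Lane–Emden problem

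$$A\phi=w\phi^2,\quad \phi>0\ \text{ in } D,\qquad \phi=0\ \text{ on }\partial D. \tag{5}$$

For starting points near $x_*$ and different from it, we prove the following.

* If $d\le5$, the iterates approach $x_*$ tangentially to a ray. For Newton's method the ray is always parallel to a solution $\phi$ of (5). For Traub's method this holds on an open dense set of starting points. In these cases the asymptotic error constants of the Newton, two-step Newton and Traub methods are
$$\frac1{2\mathcal N(\phi)},\qquad \frac1{8\mathcal N(\phi)^3},\qquad \frac1{2\mathcal N(\phi)^2}$$
in every norm $\mathcal N$ dominated by the $C^1$ norm (Theorems 5 and 7).
* If also (5) has only one solution, the ray is the direction in which $F'(x_*)^{-1}F''(x_*)$ attains its operator norm for the energy norm. In that norm, no region containing the iterates has a smaller Lipschitz constant than this value (Theorem 8).
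* The restriction $d\le5$ is sharp. For $d\ge6$, under the geometric conditions of Theorem 11, the three error constants in the maximum norm are zero.

These results concern convergent iterations and do not enlarge the convergence region.

To leading order, the Newton errors follow Petviashvili's iteration for (5). For that iteration, Olson, Shukla, Simpson and Spirn [11] proved monotonicity of a Sobolev quotient and convergence along subsequences, with full convergence under a spectral hypothesis. A related monotonicity is known for the tensor power method [8]. Lemma 2 is a counterpart of these facts for the true errors of both (2) and (3). We combine it with the Łojasiewicz argument for descent methods, as in [1], which was applied to tensor power iterations in [16]. Theorem 7 follows the general principle that unstable fixed points are avoided; compare [10].

Section 2 establishes the monotonicity, Section 3 the limiting shape, and Section 4 the sharpness of the Lipschitz bounds. Section 5 treats $d\ge6$, and Section 6 contains examples.

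## 2. A MONOTONICITY PRINCIPLE

Let $X=C(\overline D)$, with norm $\|\cdot\|_\infty$. The following conditions (C) are assumed throughout.

**(c1)** $D\subset\mathbb R^d$ is bounded, open and connected, with smooth boundary. The functions $f=f(s,u)$ and $g$ are smooth on $\overline D\times\mathbb R$ and $\overline D$, and $x_*\in X$ is a zero of (4).

**(c2)** With $V=f_u(\cdot,x_*)$, the first Dirichlet eigenvalue $\lambda$ of $A=-\Delta-V$ is positive.

**(c3)** $w=f_{uu}(\cdot,x_*)$ is positive on $\overline D$.

The case $w<0$ reduces to this one by replacing $x$ with $-x$.

Equip $H=H_0^1(D)$ with the energy inner product $\langle u,v\rangle=\int(\nabla u\cdot\nabla v-Vuv)$ and its norm $\|\cdot\|$. Put $K=A^{-1}$. For bounded functions define

$$B(u,v)=K(wuv)=-F'(x_*)^{-1}F''(x_*)(u,v),\qquad T(u,v,z)=\int wuvz,$$

$$P_2(v)=B(v,v),\qquad P_3(v)=B(v,B(v,v)).$$

Thus $T(u,v,z)=\langle B(u,v),z\rangle$ for $z\in H$. For $0\ne v\in H\cap X$ let

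$$\alpha(v)=\frac{\|B(v,v)\|}{\|v\|^2}>0 .$$

This is the size of the second derivative in the direction $v$.

Let $U=\{x\in X:0<\|x-x_*\|_\infty<\rho\}$, where $\rho>0$ is sufficiently small in terms of the data. For $x\in U$ write $e=x_*-x$ and $\varepsilon=\|e\|_\infty$. The letter $C$ denotes positive constants, and $a\simeq b$ means $a=(1+O(\varepsilon))b$. The symbols $w_1,w_2,\dots$ denote functions equal to $(1+O(\varepsilon))w$ uniformly on $\overline D$.

The operator

$$K_x=F'(x)^{-1}G=(-\Delta-f_u(\cdot,x))^{-1}$$

is bounded from $L^q$ to $W^{2,q}$ for $1<q<\infty$, uniformly in $x\in U$. If $h\geq0$ is bounded and nonzero, the maximum principle and Hopf's lemma show that $K_xh>0$ in $D$, with negative outer normal derivative. We also have

$$\|K_xh-Kh\|\le C\varepsilon\|Kh\|,\qquad |h|\le h'\ \Longrightarrow\ \|Kh\|\le\|Kh'\|. \tag{6}$$

The first estimate follows from $f_u(\cdot,x)-V=O(\varepsilon)$. The second follows from $\int h\zeta\le\int h'|\zeta|\le\|Kh'\|\|\zeta\|$ for $\zeta\in H$.

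We begin with exact formulas for one step.

**Lemma 1.** *Let $x\in U$. Denote by $b$ and $e_+$ the errors after one step of (2) and of (3), respectively. Then*

$$b=\tfrac12K_x(w_1e^2),\qquad e_+=K_x(wbk),\qquad\text{where } wk=w_2e-\tfrac12w_3b. \tag{7}$$

*In particular, $b>0$ in $D$, $\|b\|_\infty\le C\varepsilon^2$, and $0<\|e_+\|_\infty\le C\varepsilon^3$.*

*Proof.* With $y=x_*-b$, the definitions give

$$F'(x)b=G\big(f(x_*)-f(x)-f_u(x)e\big),\qquad F'(x)e_+=G\big(f(x_*)-f(y)-f_u(x)b\big).$$

The first bracket is $\frac12w_1e^2$ by Taylor's formula. Likewise $f(x_*)-f(y)=Vb-\frac12w_3b^2$ and $V-f_u(x)=w_2e$. This proves (7) and the upper bounds. Finally $\|k-e\|_\infty\le C\varepsilon^2$, so $k\ne0$ and $e_+\ne0$. □

Thus both methods map $U$ into itself. Any iteration that converges to $x_*$ without reaching it enters $U$, so results valid for every $x_0\in U$ apply to it as well.

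The next lemma shows that each step moves the error towards larger values of $\alpha$. Its remainder is relative, which matters because $\alpha$ is not bounded away from zero.

**Lemma 2.** *Let $x\in U$ and $e\in H$.*

(i) *If $e\ge0$ and $\gamma=\langle e,b\rangle/(\|e\|\|b\|)$, then $\alpha(e)\le(\gamma+C\varepsilon)\alpha(b)$.*

(ii) *If $\gamma=\langle e,e_+\rangle/(\|e\|\|e_+\|)$, then $\alpha(e)\le(\gamma+C\varepsilon)\alpha(e_+)$.*

*Proof.* By (6) and (7),

$$\|2b-B(e,e)\|\le C\varepsilon\|B(e,e)\|. \tag{8}$$

Hence

$$2\|b\|\simeq\alpha(e)\|e\|^2,\qquad T(e,e,b)\simeq2\|b\|^2. \tag{9}$$

(i) By (8), $T(e,e,e)\le2(\gamma+C\varepsilon)\|b\|\|e\|$. The Cauchy–Schwarz inequality for the measure $we\,ds$ gives

$$T(e,e,b)^2\le T(e,e,e)\,T(e,b,b)\le2(\gamma+C\varepsilon)\,\alpha(b)\|b\|^3\|e\|^2 .$$

Now apply (9).

(ii) Put $|z|_b=T(b,z,z)^{1/2}$, a weighted $L^2$ norm. By (9),

$$|b|_b^2\le C\|b\|_\infty\|b\|^2\le C\varepsilon^2|e|_b^2.$$

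Since $|k-e|\le C\varepsilon|e|+Cb$ pointwise, it follows that

$$|k-e|_b\le C\varepsilon|e|_b. \tag{10}$$

Take the inner product of $e_+=K_x(wbk)$ with $e$ and with $e_+$. By (6) and (10),

$$|e|_b^2=(\gamma+O(\varepsilon))\|e_+\|\|e\|,\qquad \|e_+\|^2\le(1+C\varepsilon)|e|_b|e_+|_b. \tag{11}$$

Also $|e_+|_b^2\le\alpha(e_+)\|b\|\|e_+\|^2$. The second relation in (11) therefore gives

$$\|e_+\|^2\le(1+C\varepsilon)|e|_b^2\,\alpha(e_+)\|b\|.$$

Inserting this into the square of the first relation, we obtain

$$|e|_b^2\le(1+C\varepsilon)(\gamma+C\varepsilon)^2\alpha(e_+)\|b\|\|e\|^2 .$$

By (9), $|e|_b^2\simeq\alpha(e)\|b\|\|e\|^2$. Since $0<\gamma+C\varepsilon\le1+C\varepsilon$, the claim follows. □

From now on $p=2$ refers to method (2) and $p=3$ to method (3). For $x_0\in U$ put $e_n=x_*-x_n$ and $\varepsilon_n=\|e_n\|_\infty$. For $n\ge1$ we have $e_n\in H$, and we set

$$v_n=\frac{e_n}{\|e_n\|},\qquad \alpha_n=\alpha(e_n),\qquad \delta_n=\|v_{n+1}-v_n\|.$$

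By Lemma 1, $\varepsilon_n+\|e_n\|\le C2^{-2^n}$ uniformly on $U$.

**Theorem 3.** *Assume* (C), *with $d$ arbitrary. For either method and every $x_0\in U$, the limit $\kappa=\lim\alpha_n$ exists in $(0,\infty]$, and*

$$\lim_{n\to\infty}\frac{\|e_{n+1}\|}{\|e_n\|^p}=\frac{\kappa^{p-1}}2. \tag{12}$$

*If $\kappa<\infty$, then $\delta_n\to0$. Moreover,*

$$\log\kappa\ge\log\alpha_n-C\varepsilon_n \tag{13}$$

*for $n\ge1$, and also for $n=0$ if $0\le e_0\in H$. The constant does not depend on $x_0$.*

*Proof.* The cosine in Lemma 2 is $\gamma_n=1-\delta_n^2/2$, and the Newton errors are positive for $n\geq1$. Since $-\log t\ge1-t$,

$$\log\alpha_{n+1}-\log\alpha_n\ge\tfrac12\delta_n^2-C\varepsilon_n. \tag{14}$$

We have $\sum_{j\ge n}\varepsilon_j\le2\varepsilon_n$. Summing (14) therefore gives the existence of $\kappa$, the bound (13), and $\sum\delta_n^2<\infty$ when $\kappa<\infty$.

For $p=2$, (12) follows from (9). For $p=3$, (9) and (11) give

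$$(\gamma_n+O(\varepsilon_n))\|e_{n+1}\|\simeq\tfrac12\alpha_n^2\|e_n\|^3.$$

If $\kappa<\infty$, use $\gamma_n\to1$. If $\kappa=\infty$, use $\gamma_n\le1$. □

## 3. THE LIMITING SHAPE OF THE ERROR

In this section and the next, $d\le5$. Then $H$ embeds compactly in $L^3$, and

$$\|B(u,v)\|\le C\|u\|_{L^3}\|v\|_{L^3}.$$

Thus $B$ extends to $H\times H$ and maps bounded sets to relatively compact sets. We denote its norm by $L$, so that $\kappa\le L$. The operators $M_v=B(v,\cdot)$ are compact and self-adjoint, and

$$P_3'(v)=M_{B(v,v)}+2M_v^2. \tag{15}$$

We use the Łojasiewicz–Simon inequality in the following form [5, Theorem 1]. Let $E$ be real analytic on an open subset of a Hilbert space. Let $\psi$ be a critical point at which the Hessian is Fredholm of index zero. Then there is $\theta\in[\frac12,1)$ such that

$$|E(v)-E(\psi)|^\theta\le C\|\nabla E(v)\|\quad\text{for all $v$ near }\psi. \tag{16}$$

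**Lemma 4.** *The function $E=\log\alpha$ on $H\setminus\{0\}$ satisfies* (16) *at each critical point. For each $a>0$, the function $\alpha$ has only finitely many critical values in $[a,L]$.*

*Proof.* The quartic polynomial $\|B(v,v)\|^2$ is positive for $v\ne0$ and has gradient $4P_3(v)$. Hence $E$ is analytic, and

$$\nabla E(v)=\frac{2P_3(v)}{\|B(v,v)\|^2}-\frac{2v}{\|v\|^2}. \tag{17}$$

By (15), its Hessian is a nonzero multiple of the identity plus a compact operator. So (16) applies.

The critical unit vectors with $\alpha\geq a$ satisfy $v=\alpha(v)^{-2}P_3(v)$, and therefore form a compact set. By (16), $E$ is locally constant on that set. □

We can now prove the main result.

**Theorem 5.** *Assume* (C) *and $d\le5$. For either method and every $x_0\in U$, the sequence $v_n$ converges in $C^1(\overline D)$ to a function $\psi$. The profile $\phi=\psi/\kappa$ has the following properties.*

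(i) *For method* (2), *$\phi$ solves* (5).

(ii) *For method* (3), *$\phi\neq0$ and $\chi=B(\phi,\phi)$ solve*

$$A\phi=w\phi\chi,\qquad A\chi=w\phi^2,\qquad \phi=\chi=0\ \text{ on }\partial D. \tag{18}$$

*If $\phi$ does not change sign, then $\phi$ or $-\phi$ solves* (5).

(iii) *For every norm $\mathcal N$ dominated by the norm of $C^1(\overline D)$,*

$$\lim_{n\to\infty}\frac{\mathcal N(e_{n+1})}{\mathcal N(e_n)^p}=\frac1{2\,\mathcal N(\phi)^{p-1}}. \tag{19}$$

*For the two-step Newton method, the quotient with exponent four tends to $1/(8\mathcal N(\phi)^3)$.*

*Proof.* In this proof the constants may depend on $x_0$.

*Step 1: the recurrence for the directions.* We claim that

$$\|e_{n+1}-\tfrac12P_p(e_n)\|\le C\varepsilon_n\|e_n\|^p, \tag{20}$$

with a constant that is uniform on $U$. For $p=2$ this follows from (8). For $p=3$, note that $|\zeta|_b^2\le L\|b\|\|\zeta\|^2$. Hence (9) and (10) give

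$$\|K(wb(k-e))\|\le|k-e|_b\,(L\|b\|)^{1/2}\le C\varepsilon\|e\|^3.$$

Together with (6) and (8), this proves (20).

By (12) and (20),

$$P_p(v_n)=m_nv_{n+1}+O(\varepsilon_n)=m_nv_n+O(\delta_n+\varepsilon_n),\qquad m_n\to\kappa^{p-1}. \tag{21}$$

So $(v_n)$ is relatively compact in $H$. For $p=2$, (21) also gives $P_3(v_n)=m_n^2v_n+O(\delta_n+\varepsilon_n)$. By (17), $\nabla E(v_n)$ is $2\alpha_n^{-2}$ times the component of $P_3(v_n)$ orthogonal to $v_n$. For both methods we conclude that

$$\|\nabla E(v_n)\|\le C(\delta_n+\varepsilon_n). \tag{22}$$

Let $\psi$ be a limit point of $(v_n)$. It is a critical point of $E$, and $\alpha(\psi)=\kappa$.

*Step 2: convergence in $H$.* Put $a_n=\log(\kappa/\alpha_n)+C_14^{-n}$. For $C_1$ large, (14) gives

$$a_n-a_{n+1}\ge\tfrac12(\delta_n^2+4^{-n})\ge\tfrac14(\delta_n+2^{-n})^2 .$$

Thus $a_n$ decreases to zero. Let (16) hold on the ball of radius $r$ about $\psi$. When $v_n$ lies in that ball, (22) and $\theta\ge\frac12$ give $a_n^\theta\le C(\delta_n+2^{-n})$. By concavity,

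$$a_n^{1-\theta}-a_{n+1}^{1-\theta}\ge(1-\theta)a_n^{-\theta}(a_n-a_{n+1})\ge\delta_n/C_2 .$$

Choose $N$ with $\|v_N-\psi\|+C_2a_N^{1-\theta}<r$. By induction, $v_n$ stays in the ball for $n\ge N$, and $\sum\delta_n<\infty$. Hence $v_n\to\psi$ in $H$.

*Step 3: convergence in $C^1$.* Let $b_n$ be the error after a Newton step from $x_n$, and put $u_n=b_n/\|e_n\|^2$. By (7) and (12),

$$u_n=K_{x_n}h_n,\qquad v_{n+1}=K_{x_n}h_n',\qquad |h_n|\le Cv_n^2,\qquad |h_n'|\le C(v_n^2+u_n^2).$$

Suppose $(v_n)$ is bounded in $L^q$ for some $q\ge3$. Then $(u_n)$ is bounded in $W^{2,q/2}$. Since $\frac2q-\frac2d\le\frac1q-\frac1{15}$, this space embeds in $L^{q'}$ for every finite $q'$ with $\frac1{q'}\ge\frac1q-\frac1{15}$. In particular $(u_n)$ is bounded in $L^q$, so $(v_n)$ is also bounded in $W^{2,q/2}$ and in $L^{q'}$.

Starting from $q=3$, we find that $(v_n)$ is bounded in $W^{2,q}$ for every finite $q$. It is therefore relatively compact in $C^1(\overline D)$, and converges there.

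*Step 4: the profile.* By (21), $P_p(\psi)=\kappa^{p-1}\psi$, that is, $P_p(\phi)=\phi$. This is (5) for $p=2$ and (18) for $p=3$.

If $\phi\ge0$ solves (18), then $(A+w\phi)(\phi-\chi)=0$, so $\phi=\chi$. If $\phi\le0$, apply this to $-\phi$.

Finally, (19) follows from (12) and $\mathcal N(v_n)\to\kappa\mathcal N(\phi)$. Applying it twice gives the two-step constant. □

To show that Traub's profile usually has one sign, we need an auxiliary result. It rests on the following comparison theorem. If $W$ is smooth on $\overline D$ and $-\Delta-W$ has positive first Dirichlet eigenvalue, then its Green's function lies between two positive multiples of that of $-\Delta$. See [4, Chapters 6–7]; for $d=1$ it follows from the explicit formula for the Green's function.

**Lemma 6.** (i) *If $x,x'\in U$ and $h\ge0$ is bounded, then $K_{x'}K_xh\le CK_xh$.*

(ii) *Let $\Theta(e)=e_+$ be Traub's error map. For $x\in U$, the derivative $\Theta'(e)$ defines a bounded operator on $H$ with dense range. If $e\in H$ and $\|e\|\le1$, then*

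$$\|\Theta'(e)-\tfrac12P_3'(e)\|\le C(\varepsilon+\|e\|)\|e\|^2. \tag{23}$$

*Proof.* (i) Put $K_\pm=(A\mp\lambda/2)^{-1}$. We may assume $|f_u(\cdot,x)-V|\le\lambda/4$ on $U$. On nonnegative functions, $K_-\le K_x\le K_+\le CK_-$ by the maximum principle and the comparison theorem. The resolvent identity gives $K_+\ge\frac\lambda4K_{x'}K_+$. Hence

$$K_{x'}K_x\le K_{x'}K_+\le\tfrac4\lambda K_+\le CK_x.$$

(ii) Put $a=e-b$ and $\beta=b-e_+$. Differentiating (3) gives

$$\Theta'(e)h=K_x\big(w_4a\,K_x(w_5ah)+w_5\beta h\big),$$

where $w_5=f_{uu}(\cdot,x)$ and $w_4a=f_u(\cdot,y)-f_u(\cdot,x)$. This operator is bounded on $H$. Comparing it with (15), and using (6), (8) and (20), yields (23).

By (7) and (i), $|e_+|\le C\varepsilon K_xb\le C\varepsilon b$. So $\beta>0$ in $D$. Let $z\in H$ be orthogonal to the range of $\Theta'(e)$ in the inner product of $-\Delta-f_u(\cdot,x)$. Since $K_x$ is symmetric on $L^2$,

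$$aK_x(w_4az)+\beta z=0.$$

Multiplying by $w_4z$ and integrating gives

$$\int (w_4az)\,K_x(w_4az)+\int w_4\beta z^2=0.$$

Both terms are nonnegative, so $z=0$. □

**Theorem 7.** *Assume* (C) *and $d\le5$. The set of $x_0\in U$ for which the profile of method* (3) *is, up to sign, a solution of* (5) *is open and dense in $U$. It is never all of $U$.*

*Proof.* Let $U_+$ and $U_-$ be the sets of starting points with positive and negative profile.

*Openness.* By (7), the property $e\le0$ is preserved by the iteration. So is the property $e\ge b$. Indeed, it implies $k\ge0$, and Lemma 6(i) then bounds the Newton error from $x_+=x_*-e_+$ by

$$C\varepsilon K_{x_+}e_+\le C\varepsilon e_+\le e_+.$$

A solution of (5) is an interior point of the positive cone among $C^1$ functions vanishing on $\partial D$. If $x_0\in U_+$, then $e_n-b_n$ lies in this interior for large $n$, by Theorem 5. If $x_0\in U_-$, the same holds for $-e_n$. These conditions persist under small changes of $x_0$, so $U_\pm$ are open.

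For small constants $t>0$ we have $x_*\mp t\in U_\pm$. As $U$ is connected, $U_+\cup U_-\ne U$.

*Instability of sign-changing limits.* Let $\psi$ be a sign-changing limit of some sequence $(v_n)$, and let $\kappa=\alpha(\psi)$. Put $Q(v)=P_3(v)/\|P_3(v)\|$ and $J=Q'(\psi)$. The operator $J$ annihilates $\psi$ and equals $\kappa^{-2}P_3'(\psi)$ on $\psi^\perp$. By (15) it is compact, self-adjoint and nonnegative.

Let $u=B(\psi,\psi)>0$. Then $M_u\psi=\kappa^2\psi$. The largest eigenvalue of $M_u$ is simple and has a positive eigenfunction. That eigenvalue therefore exceeds $\kappa^2$, and its eigenfunction is orthogonal to $\psi$. By (15), $\mu=\|J\|>1$.

Let $\Pi$ be the orthogonal projection onto the eigenspace of $\mu$, and put $\mu'=\|J(I-\Pi)\|<\mu$. Choose $\tau>0$ and $0<r\le\frac1{10}$ so that

$$\mu-3\tau>\max\{1,\mu'+3\tau\},\qquad \|Q'(v)-J\|\le\tau\ \text{ for }\|v-\psi\|\le r,$$

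with $\|P_3\|$ bounded away from zero on this ball.

*Density.* We claim that each of the relatively closed sets

$$Z_N(\psi)=\{x_0\in U:\ \|v_n-\psi\|\le r\ \text{ for all } n\ge N\}$$

has empty interior. Suppose that $x_0$ is an interior point. It remains one if $N$ is increased.

Vary the initial error as $e_0+th$ within this interior, and denote derivatives in $t$ by dots. By (20) and (23), for $N$ large and $n\ge N$,

$$\frac{\|\dot e_{n+1}\|}{\|e_{n+1}\|}\le M\frac{\|\dot e_n\|}{\|e_n\|},\qquad \Big\|\frac{d}{dt}\big(v_{n+1}-Q(v_n)\big)\Big\|\le C2^{-2^n}\frac{\|\dot e_n\|}{\|e_n\|}.$$

Here $M\ge1$ and $C$ do not depend on $N$ or $h$. Fix $N$ so large that $2C2^{-2^n}M^n\le\tau/2$ for all $n\ge N$.

Let $\xi$ be a unit vector in the range of $\Pi$; it is orthogonal to $\psi$. By Lemma 6(ii), there is $h\in C_c^\infty(D)$ such that $\dot e_N/\|e_N\|$ is within $\frac1{10}$ of $\xi$ at $t=0$. Then $\|\dot v_N-\xi\|\le\frac15$ at $t=0$.

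Fix a small $t>0$ and put $\Delta_n=v_n(t)-v_n(0)$. We may assume that $\|\Delta_N-t\xi\|\le t/4$ and that $\|\dot e_N\|\le2\|e_N\|$ on $[0,t]$. The preceding estimates give

$$\|\Delta_{n+1}-J\Delta_n\|\le\tau\|\Delta_n\|+\tau t/2\qquad(n\ge N). \tag{24}$$

Suppose that

$$\|\Pi\Delta_n\|\ge\max\{\|(I-\Pi)\Delta_n\|,\ t/2\},$$

as is true for $n=N$. Then the right side of (24) is at most $3\tau\|\Pi\Delta_n\|$, and so

$$\|\Pi\Delta_{n+1}\|\ge(\mu-3\tau)\|\Pi\Delta_n\|,\qquad \|(I-\Pi)\Delta_{n+1}\|\le(\mu'+3\tau)\|\Pi\Delta_n\|.$$

The supposition is thus inherited by $n+1$, and $\|\Delta_n\|\to\infty$. This contradicts $\|\Delta_n\|\le2r$ and proves the claim.

Since $H$ is separable, countably many of the open balls $\|v-\psi\|<r$ cover all sign-changing limits. Hence $U\setminus(U_+\cup U_-)$ is contained in a countable union of sets $Z_N(\psi)$. Baire's theorem completes the proof. □

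## 4. SHARPNESS OF THE LIPSCHITZ BOUNDS

On a region $S\subset x_*+(H\cap X)$, the restricted Lipschitz condition in the energy norm reads

$$\|F'(x_*)^{-1}(F'(x)-F'(x'))z\|\le l\,\|x-x'\|\,\|z\|\qquad(x,x'\in S,\ z\in H\cap X). \tag{25}$$

**Theorem 8.** *Assume* (C) *and $d\le5$. Then*

$$L=\max_{\|v\|=1}\int w|v|^3,$$

*the best constant in a weighted Sobolev inequality. Moreover:*

(i) *The possible values of $\kappa$ form a subset of $(0,L]$ with no positive accumulation point.*

(ii) *For either method, $\{x_0\in U:\kappa=L\}$ is open and has $x_*$ in its closure.*

(iii) *If* (5) *has only one solution, this set is all of $U$ for method* (2), *and it is dense in $U$ for method* (3).

(iv) *If* (25) *holds on a set containing all but finitely many iterates, then $l\ge\kappa$.*

*Proof.* By compactness, the maximum is attained at some $\psi_0\ge0$. Call its value $L_1$. Hölder's inequality gives $L\le L_1$. The Lagrange condition is $B(\psi_0,\psi_0)=L_1\psi_0$, so $L=L_1=\alpha(\psi_0)$. The bootstrap in Step 3 above shows that $\psi_0\in C^1(\overline D)$, and $\psi_0/L$ solves (5).

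(i) Each $\kappa$ is a critical value of $\alpha$, so Lemma 4 applies.

(ii) Choose $L'\in(0,L)$ with no critical value in $(L',L)$. By (13), $\kappa=L$ if and only if

$$\log\alpha_n-C\varepsilon_n>\log L'\quad\text{for some } n\ge1.$$

This is an open condition on $x_0$. By (13) with $n=0$, we also have $\kappa=L$ for $x_0=x_*-t\psi_0$ and all small $t>0$.

(iii) The only solution of (5) is $\psi_0/L$, and $\kappa=1/\|\phi\|$. Apply Theorems 5 and 7.

(iv) We have

$$\frac{F'(x_*)^{-1}(F'(x_n)-F'(x_{n+1}))\psi}{\|x_n-x_{n+1}\|}=K\Big(w_6\,\frac{e_n-e_{n+1}}{\|e_n-e_{n+1}\|}\,\psi\Big)\longrightarrow B(\psi,\psi),$$

and the limit has norm $\kappa$. □

**Remark 9.** Condition (25) holds with $l=L(1+O(r))$ on $\|x-x_*\|_\infty\le r$. If $f$ is quadratic in $u$, it holds everywhere with $l=L$. In that case, whenever $\kappa=L$, shrinking the region down to the iterates themselves does not reduce the Lipschitz constant at all.

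The local error bounds of [2, Theorems 7 and 8] have leading coefficients $l^3/8$ for the two-step Newton method and $l^2/2$ for Traub's method. When $\kappa=L$, (12) shows that the true coefficients are $L^3/8$ and $L^2/2$. This conclusion concerns the energy norm; Example 13 shows a gap in the maximum norm.

The uniqueness required in (iii) holds for symmetric unimodal data on an interval. The proof is a standard shooting argument (compare [9]), included for completeness.

**Proposition 10.** *Assume* (C) *with $D=(-\ell,\ell)$. If $V$ and $w$ are even and nonincreasing on $[0,\ell]$, then* (5) *has exactly one solution.*

*Proof.* Existence was shown above. By [6, Theorem 1′], a positive solution of $u''+Vu+wu^2=0$ on $(-R,R)$, $R\le\ell$, that vanishes at $\pm R$ is even, with $u'<0$ on $(0,R)$. Also $u'(R)<0$, by uniqueness for the initial value problem.

Let $u$ be the solution with $u(0)=a>0$ and $u'(0)=0$. Suppose it has a first zero $R=R(a)\le\ell$. Put $z=\partial u/\partial a$ and $\mathcal L=-d^2/ds^2-V-2wu$. On $[0,R]$,

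$$\mathcal Lz=0,\qquad \mathcal Lu=-wu^2,\qquad \mathcal Lu'=V'u+w'u^2\le0.$$

Green's identity gives $\int_0^Rwu^2z=z(R)u'(R)$. Hence $z$ cannot be positive throughout $[0,R)$, and it has a first zero $r_1<R$. If it had a next zero $r_2\le R$, then

$$0\le\int_{r_1}^{r_2}z\,\mathcal Lu'=u'(r_2)z'(r_2)-u'(r_1)z'(r_1)<0.$$

Therefore $z(R)<0$, and the first zero strictly decreases as $a$ increases.

If $R(a_1)=\ell$, then $R(a)<\ell$ on a maximal interval $(a_1,\bar a)$. Suppose $\bar a<\infty$. Continuous dependence and monotonicity would give $R(\bar a)<\ell$, and the interval could be extended. So $\bar a=\infty$, and $R(a)=\ell$ for at most one $a$. □

## 5. DIMENSION SIX AND HIGHER

The exponent two in (5) comes from the order of Newton's method and not from the growth of $f$. It equals the critical exponent $(d+2)/(d-2)$ when $d=6$. From that dimension on, the profile may fail to exist.

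**Theorem 11.** *Assume* (C) *and $d\ge6$. Suppose that $s\cdot\nu\ge0$ on $\partial D$, where $\nu$ is the outer normal, and that*

$$s\cdot\nabla w\le0,\qquad V+\tfrac12s\cdot\nabla V\le\frac{d-6}{6}\,\lambda\qquad\text{in }D. \tag{26}$$

*Then, for either method and every $x_0\in U$,*

$$\lim_{n\to\infty}\frac{\|e_{n+1}\|_\infty}{\|e_n\|_\infty^p}=0.$$

*The same holds for the two-step Newton method with exponent four.*

*Proof.* Suppose the quotients are bounded below by a positive number along a subsequence. By (7), the functions $e_{n+1}/\varepsilon_n^p$ are bounded in every $W^{2,q}$ with $q<\infty$. A further subsequence therefore converges in $C^1$ to a nonzero function.

Along the corresponding indices $m=n+1$, we have $v_m\to\psi$ in $C^1$ for some unit vector $\psi$. Thus $\kappa=\alpha(\psi)<\infty$. By (7),

$$e_{m+1}/\|e_m\|^p\to\tfrac12P_p(\psi).$$

By Theorem 3, the same sequence tends to $\frac12\kappa^{p-1}\psi$. Hence $\phi=\psi/\kappa$ and $\chi=B(\phi,\phi)>0$ form a smooth nontrivial solution of (18), with $\chi=\phi$ when $p=2$.

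We exclude this by Pohozaev's method [14]. Put

$$W=V+\tfrac12s\cdot\nabla V,\qquad I=\int w\phi^2\chi=\|\phi\|^2=\|\chi\|^2.$$

For smooth $z$ vanishing on $\partial D$, integration by parts gives

$$\int (Az)\,s\cdot\nabla z=-\frac{d-2}2\|z\|^2+\int Wz^2-\frac12\int_{\partial D}z_\nu^2\,s\cdot\nu .$$

On the other hand, (18) implies

$$2\int(A\phi)\,s\cdot\nabla\phi+\int(A\chi)\,s\cdot\nabla\chi=\int w\,s\cdot\nabla(\phi^2\chi)=-dI-\int(s\cdot\nabla w)\phi^2\chi .$$

Combining these identities, we get

$$\frac{d-6}2I+\frac12\int_{\partial D}(2\phi_\nu^2+\chi_\nu^2)\,s\cdot\nu=\int W(2\phi^2+\chi^2)+\int(s\cdot\nabla w)\phi^2\chi .$$

By (26) and $\lambda\int z^2\le\|z\|^2$, the right side is at most $\frac{d-6}2I$. But the boundary integral is positive, because $\chi_\nu<0$, $s\cdot\nu\geq0$ and $\int_{\partial D}s\cdot\nu=d|D|$. This is a contradiction.

The two-step statement follows by applying the case $p=2$ twice. □

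## 6. EXAMPLES

**Example 12.** Let $D=(0,1)$ and $F(x)=x-1-Gx^3$, the equation of [2, Example 11]. Since $G$ has norm $\frac18$ on $X$, the map $x\mapsto1+Gx^3$ is a contraction of $\{1\le x\le\frac54\}$. Its fixed point $x_*$ is concave and symmetric about $\frac12$. Here $V=3x_*^2<\pi^2$ and $w=6x_*$. So (C) holds, and Proposition 10 gives a unique solution $\phi$ of (5).

Take $x_0=1$, as in [2]. Suppose $1\le x\le z\le x_*$, $z\ne x_*$ and $F(z)\le0$. Put $z'=z-F'(x)^{-1}F(z)$. Convexity of $u^3$ and the Neumann series for $F'(x)^{-1}$ give

$$z\le1+Gz^3\le z'\le x_*,\qquad z'\ne x_*,\qquad F(z')\le0.$$

Hence the iterates of both methods increase to $x_*$ without reaching it. By Theorem 5 they have the same profile $\phi$. In the energy norm, the asymptotic error constants of the two-step Newton and Traub methods are exactly $L^3/8$ and $L^2/2$.

**Example 13.** Let $F(x)=x-\frac12Gx^2$ and $x_*=0$, so that $V=0$ and $w=1$. On $D=(0,1)$, integrating $-\phi''=\phi^2$ gives

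$$\|\phi\|_\infty=6\Big(\int_0^1\frac{dt}{\sqrt{1-t^3}}\Big)^2=11.796\ldots$$

In the maximum norm, the error constants of the Newton and two-step Newton methods are therefore about $4.238\cdot10^{-2}$ and $7.614\cdot10^{-5}$, for every $x_0\in U$. Traub's constant is about $3.593\cdot10^{-3}$ on an open dense subset of $U$. For comparison, the Lipschitz bound for Newton's constant in this norm is $1/16=0.0625$.

On the unit ball of $\mathbb R^d$, the same equation has positive error constants in the maximum norm for $d\le5$, by Theorem 5. They are zero for $d\ge6$, by Theorem 11. So the dimension restriction in Theorem 5 cannot be relaxed.

**Example 14.** Consider $F(x)=x-1-Gx^3$ on the unit ball of $\mathbb R^d$ with $d\ge7$. Now $G$ has norm $1/(2d)$ on $X$. The contraction principle gives a radial solution with $1\le x_*\le1.1$. It is superharmonic, hence radially nonincreasing. Thus

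$$s\cdot\nabla w\le0,\qquad V+\tfrac12s\cdot\nabla V\le V\le3.63.$$

The first Dirichlet eigenvalue of the ball is $j_{d/2-1,1}^2\ge j_{5/2,1}^2>33$, where $j_{\nu,1}$ is the first positive zero of the Bessel function $J_\nu$ [13, §10.21]. So $\lambda>29$, and (26) holds. For every $x_0\in U$, Newton's method therefore converges Q-superquadratically and Traub's method Q-supercubically in the maximum norm. This happens although $F''(x_*)(v,v)\ne0$ for every $v\ne0$.
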